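# Sequential Correct Screening with Endless Arrivals: A Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening procedure maintains a list that should contain the top-$m$ candidates at all times. We study this problem when one new candidate arrives in every period, without end. We propose a procedure that observes only listed candidates and, with probability at least $1-\alpha$, never drops a current member of the top-$m$. The guarantee holds for sub-Gaussian data with a known variance proxy, arbitrary dependence across candidates, and adaptively chosen means. We then determine how long the list must be when the means are i.i.d. and lie within $y$ of their upper endpoint with probability about $cy^\beta$. At time $T$, the optimal size has order $\log\log T$ for $\beta>2$, order $\log T\log\log T$ for $\beta=2$, and order $T^{1-\beta/2}(\log\log T)^{\beta/2}$ for $\beta<2$, with explicit constants. The procedure attains these constants in probability without knowing the distribution of the means; for $\beta<2$, the constant requires an independence-type condition. Conversely, for independent Gaussian data, no rule that stays correct can improve the constants outside a set of times of logarithmic density zero, even if it knows that distribution.

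## 1 Introduction

Many selection problems have no final pool of candidates. New models join a leaderboard, new advertisements enter a campaign, and a search algorithm keeps proposing designs. The analyst wants a short list that contains the best candidates so far, and wants to stop paying for the others. For a fixed pool, Toyoda and Uematsu (2025) introduced *Sequential Correct Screening* (SCS), whose shrinking sets contain the top-$m$ at all times with high probability. They left open the case in which the number of candidates changes over time. This paper treats a pool that grows forever and finds the exact first-order price of remaining correct.

### 1.1 Screening with endless arrivals

The direct extension of SCS gives candidate $i$ an error level $\alpha_i$ with $\sum_i\alpha_i\le\alpha$. Then $\alpha_i\le1/i$ for most $i$. The usual sub-Gaussian interval needs about $2\sigma^2\log i/g^2$ observations to remove a candidate that trails by $g$, so the cost of rejecting a poor candidate grows with the logarithm of the number of its predecessors. We show that the correct penalty is an iterated logarithm. There are two main contributions.

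First, we construct a procedure that charges the error budget only for candidates that might belong to the top-$m$. A candidate borrows its level on arrival and returns it when the data show that it never belonged. When too many near-ties accumulate, a second rule uses the fact that few candidates can stay in the top-$m$ for long. The procedure is valid in finite samples for sub-Gaussian data with known variance proxy $\sigma^2$, under arbitrary dependence and for any sequence of means (Theorem 1).

Second, we determine the optimal size of the list. Suppose that the means are i.i.d. with a continuous distribution and a finite upper endpoint $\theta^*$, and that the gap $g=\theta^*-\theta_i$ satisfies $\mathbb P(g\le y)\sim cy^\beta$ as $y\downarrow0$. With $L_T=\log\log(T\vee16)$, define

$$
\Psi(T)=\begin{cases}
2\sigma^2\,\mathbb E[g^{-2}]\,L_T, & \beta>2,\\[3pt]
4c\sigma^2\,L_T\log T, & \beta=2,\\[3pt]
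\dfrac{2c}{2-\beta}\,(2\sigma^2L_T)^{\beta/2}\,T^{1-\beta/2}, & \beta<2.
\end{cases}\tag{1.1}
$$

On the event that guarantees correctness, our list has size at most $(1+o_p(1))\Psi(T)$ (Theorem 2). For $\beta<2$ this constant needs joint sub-Gaussianity, which holds under independence; without it we lose a constant factor. For independent Gaussian data, every rule that stays correct has size at least $(1-o_p(1))\Psi(T)$ along a set of times of logarithmic density one (Theorem 3).

The lower bound also covers rules that know the distribution of the means and observe every candidate forever. In this Gaussian model, therefore, protection against all sequences of means costs nothing to first order.

### 1.2 Comparison to related works

The closest work is Toyoda and Uematsu (2025), from which we take the form of the guarantee and the removal rule. Other anytime-valid sets for best models or ranks are developed by Arnold et al. (2026), Khosravi and Huo (2026), and Kuang and Xia (2026). For a fixed pool, de Heide (2026) explains how the union bound changes when one tests the hypotheses "arm $i$ is best", of which only one is true. With endless arrivals, infinitely many candidates can take a turn as the best.

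Hong and Nelson (2007) select among sequentially revealed systems under an indifference zone (IZ). Assadi and Wang (2020) remove the logarithmic union-bound factor in streaming selection, for a given gap and a guarantee at the end of the stream. Our tail condition comes from infinitely many-armed bandits, where Carpentier and Valko (2015) found a transition at $\beta=2$ for simple regret. To our knowledge, the optimal size of a perpetually correct list has not been determined before. Table 1 summarizes the comparison.

**Table 1.** Comparison of settings and guarantees.

| Method | Arrivals | No IZ or given gap | Correct at all times | Sharp size under arrivals |
|---|---|---|---|---|
| Hong and Nelson (2007) | ✓ | – | ✓ | – |
| Assadi and Wang (2020) | ✓ | – | – | – |
| Kuang and Xia (2026) | – | ✓ | ✓ | – |
| Toyoda and Uematsu (2025) | – | ✓ | ✓ | – |
| This paper | ✓ | ✓ | ✓ | ✓ |

Several of our tools have known origins. Reusing the level of a rejected hypothesis goes back to Holm (1979); see Goeman and Solari (2010) and, for online testing, Tian and Ramdas (2021). Checking a boundary on a nearly geometric grid is standard for confidence sequences (Howard et al., 2021). Our threshold counts exceedances, in the spirit of Donoho and Jin (2004). The lower bound combines the change of measure of Lai and Robbins (1985) with a counting argument for records.

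### 1.3 Organization

Section 2 states the problem, Section 3 defines the statistics, and Section 4 gives the procedure. Section 5 presents the theorems, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Problem Statement

Candidate $i$ arrives in period $i$ and has an unknown mean $\theta_i$. In each period $t\ge i$ it has a potential observation $X_{it}$, and its *age* is $t-i+1$. Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $X_{it}$ is $\mathcal F_t$-measurable and $\theta_i$ is $\mathcal F_{i-1}$-measurable. A new mean may thus depend on all earlier means and data.

Fix $m\in\mathbb N$. Let $\mathcal S_T$ contain the $\min(m,T)$ candidates with the largest means among $[T]=\{1,\dots,T\}$, with ties resolved in favor of earlier arrivals. Write $\theta_T^{(m)}$ for the $m$-th largest of these means, with $\theta_T^{(m)}=-\infty$ if $T<m$. We call $i$ a *record* if $i\in\mathcal S_i$. A candidate that is outside the top-$m$ after its arrival never enters it later.

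### 2.1 First goal: Correct screening

We seek data-dependent sets $\hat{\mathcal S}_T\subset[T]$, starting from $\hat{\mathcal S}_0=\emptyset$, with the following property.

**Property 1.** Fix $\alpha\in(0,1)$.

1. For every $T$, $\hat{\mathcal S}_T\subset\hat{\mathcal S}_{T-1}\cup\{T\}$.
2. With probability at least $1-\alpha$, $\mathcal S_T\subset\hat{\mathcal S}_T$ for all $T$.
3. With probability at least $1-\alpha$, every candidate whose mean is strictly below those of $m$ other candidates is eventually removed.

This is the analogue of Property 1 of Toyoda and Uematsu (2025) for a growing pool.

### 2.2 Second goal: The shortest list

Subject to Property 1, we want $|\hat{\mathcal S}_T|$ to be small. In period $T$, our procedure observes only the candidates in $\hat{\mathcal S}_{T-1}\cup\{T\}$. The size of the list is therefore also its sampling cost per period.

## 3 Preliminaries

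We use the weights

$$
w_r=\frac1{\log(r+e-1)}-\frac1{\log(r+e)},\qquad r\in\mathbb N.
$$

They decrease, sum to one, and satisfy $\log(1/w_r)\sim\log r$. Throughout, $\sigma^2$ is the known variance proxy of Condition 1 in Section 5.

### 3.1 Checks

Set $s_1=1$, $d_j=\lceil s_j/\log(j+2)\rceil$ and $s_{j+1}=s_j+d_j$. *Check $j$* of candidate $i$ takes place at age $s_{j+1}$. It discards the first $d_j$ observations and uses the average $Z_{ij}$ of the remaining $s_j$.

On arrival, a candidate may receive a numbered *ticket* $r_i\in\mathbb N$. Its upper confidence bound at check $j$ is

$$
U_{ij}=Z_{ij}+\sigma\sqrt{2x_{ij}/s_j},\qquad
e^{-x_{ij}}=\begin{cases}\alpha\,w_j\,w_{r_i}/4, & \text{with a ticket},\\[2pt] \alpha\,w_j\,w_{\lceil i/d_j\rceil}/(4m), & \text{without a ticket}.\end{cases}\tag{3.1}
$$

### 3.2 Reviews

For $n\ge0$ and $N=2^n$, *review $n$* takes place in period $2N$. Put

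$$
P=\hat{\mathcal S}_N,\qquad p=|P|,\qquad P'=P\cap\hat{\mathcal S}_{2N-1},\qquad \delta_n=\frac{\alpha w_{n+1}}{4(n+1)}.
$$

For $i\le N$, let $Y_i$ be the average of $X_{it}$ over $N<t\le2N$. This average is observed for every $i\in P'$. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values over $P'$, and define

$$
\tilde B_n=\max_h\Big\{Y_{(h+m-1)}-\sigma\sqrt{2v_h/N}\Big\},\qquad v_h=\log\frac{ep}{h}+\frac{\log(1/\delta_n)}{h^\iota}.\tag{3.2}
$$

The maximum runs over $h\in\{1,2,4,\dots\}$ with $h+m-1\le|P'|$, and an empty maximum is $-\infty$. The switch $\iota\in\{0,1\}$ is fixed in advance. The choice $\iota=0$ is always permitted, while $\iota=1$ requires Condition 2 in Section 5.

## 4 Methodology

### 4.1 Screening with returnable tickets

The procedure maintains a nondecreasing threshold $B_T$, which serves as a lower confidence bound for $\theta_T^{(m)}$.

**Procedure 1.** Set $B_0=-\infty$, and let all tickets $1,2,\dots$ be available. In each period $T$, perform the following steps.

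1. *Arrival.* Add candidate $T$ to the list. Give it the smallest available ticket if that ticket is at most $\rho_T=\exp\sqrt{\log T}$; otherwise give it none. Observe all listed candidates.
2. *Checks.* Consider each listed candidate $i$ whose age is $s_{j+1}$ for some $j$.
   - If it has a ticket and $U_{ij}<B_{i-1}$, remove it and make its ticket available again.
   - If it has no ticket and $U_{ij}<B_{T-1}$, remove it.
3. *Review.* If $T=2N$ with $N=2^n$, set $B_T=\max(B_{T-1},\tilde B_n)$ and remove every listed $i\in P'$ with
$$Y_i+\sigma\sqrt{2\log(p/\delta_n)/N}<B_T.$$
Tickets of candidates removed in this step remain unavailable forever. In other periods, set $B_T=B_{T-1}$.

The resulting list is $\hat{\mathcal S}_T$.

A ticket holder is checked against the threshold in force *when it arrived*. Its removal at a check certifies that it was never in the top-$m$, so its level can be lent again.

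A candidate without a ticket is protected for a different reason. Among $d$ consecutive arrivals, at most $m$ can still be in the top-$m$ $d$ periods after arriving. These $d$ arrivals can therefore share one level, which explains the index $\lceil i/d_j\rceil$ in (3.1).

### 4.2 Comparison to SCS

A review with $h=1$ is essentially one step of SCS on fresh data. The new savings come from Step 2. For $\beta\ge2$, tickets are returned so often that a typical $r_i$ is at most $(\log i)^{1+o(1)}$. For $\beta<2$, the list consists mostly of candidates whose age is comparable to $T$, and for them $\lceil i/d_j\rceil$ is small. The procedure does not need to know which case applies.

## 5 Statistical Theory

### 5.1 Theory for correct screening

**Condition 1.** For all $i\le t$ and $\lambda\in\mathbb R$,
$$\mathbb E[\exp\{\lambda(X_{it}-\theta_i)\}\mid\mathcal F_{t-1}]\le\exp(\sigma^2\lambda^2/2).$$

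**Condition 2.** For all $t$ and $\lambda\in\mathbb R^t$,
$$\mathbb E\Big[\exp\Big\{\sum_{i\le t}\lambda_i(X_{it}-\theta_i)\Big\}\Bigm|\mathcal F_{t-1}\Big]\le\exp(\sigma^2\|\lambda\|^2/2).$$

Condition 1 allows any dependence within a period. Condition 2 follows from Condition 1 if the observations within a period are conditionally independent.

**Theorem 1.** *Suppose that Condition 1 holds, and also Condition 2 if $\iota=1$. Then Procedure 1 satisfies Property 1. More precisely, the conclusions of parts 2 and 3 both hold on one event $G$ with $\mathbb P(G)\ge1-\alpha$.*

### 5.2 Theory for the size of the list

**Condition 3.** The means have a common continuous distribution with finite upper endpoint $\theta^*$. Each $\theta_i$ is independent of the history $(\theta_{i'},X_{i't}:i'\le t<i)$. The distribution function $H$ of $g_i=\theta^*-\theta_i$ satisfies $H(y)\sim cy^\beta$ as $y\downarrow0$, for some $c,\beta>0$.

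**Theorem 2.** *Suppose that the assumptions of Theorem 1 and Condition 3 hold, and let $G$ be the event constructed in the proof of Theorem 1.*

*(a) If $\beta\ge2$ or $\iota=1$, then for every $\varepsilon>0$,*
$$\mathbb P\big(G\cap\{|\hat{\mathcal S}_T|>(1+\varepsilon)\Psi(T)\}\big)\to0\qquad(T\to\infty).$$

*(b) If $\beta<2$ and $\iota=0$, the same holds with $1+\varepsilon$ replaced by a finite constant.*

The next theorem shows that $\Psi$ cannot be improved.

**Theorem 3.** *Suppose that Condition 3 holds and that the errors $X_{it}-\theta_i$ are i.i.d. $N(0,\sigma^2)$, independent of the means. Let $\hat{\mathcal S}_T\subset[T]$ be any possibly randomized function of $(X_{it}:i\le t\le T)$. The rule may depend on the distribution of the means. Put $\mathcal C=\{\forall T:\mathcal S_T\subset\hat{\mathcal S}_T\}$. Then for every $\varepsilon>0$,*

$$
\lim_{M\to\infty}\frac1{\log M}\sum_{T\le M}\frac1T\,\mathbb P\big(\mathcal C\cap\{|\hat{\mathcal S}_T|\le(1-\varepsilon)\Psi(T)\}\big)=0.
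$$

*In particular, if $\mathbb P(|\hat{\mathcal S}_T|\le(1-\varepsilon)\Psi(T))\to1$, then $\mathbb P(\mathcal C)=0$.*

Together, the theorems give a sharp transition in the Gaussian model. Lists of size $(1+\varepsilon)\Psi(T)$ are compatible with any confidence level. Lists of size $(1-\varepsilon)\Psi(T)$ almost surely lose a top-$m$ candidate at some time.

#### 5.2.1 Discussion of the law

The function $\Psi$ depends on neither $m$ nor $\alpha$. For uniform means on $[0,1]$, it equals $\sigma\sqrt{8T\log\log T}$. If the gap has density $3y^2$ on $[0,1]$, it equals $6\sigma^2\log\log T$.

The iterated logarithm arises from records. Candidate $i$ is a new best with probability $1/i$. If it is then dropped with probability $q_i$, correctness essentially requires $\sum_iq_i/i<\infty$. Hence $q_i\le1/\log i$ for most $i$, and rejecting a gap $g$ takes about $2\sigma^2L_i/g^2$ observations.

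At $\beta=2$ the penalty doubles. Each of the roughly $\log T$ scales of gaps contributes equally to the list, so $q_i$ must be divided among all of them. This resembles the gap-entropy term in best-arm identification (Chen and Li, 2016; Aronow et al., 2026; Yao et al., 2026).

## 6 Conclusion

We have shown that an endless stream of sub-Gaussian candidates can be screened correctly under arbitrary dependence. For i.i.d. means with a power-law upper tail and independent Gaussian errors, we have determined the optimal size of the list, including its constant.

Several questions remain. First, although validity holds in finite samples, the size bounds are asymptotic, and we have not tuned or tested the procedure for moderate $T$. Second, we do not know the best constant for $\beta<2$ under arbitrary dependence. Third, Theorem 3 does not exclude shorter lists at a sparse set of times. Finally, the size analysis does not cover faster arrival schedules or means that improve systematically over time.

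---

# Supplementary Material

## A Proofs

The letter $C$ denotes deterministic constants that may change from line to line. They may depend on $m,\alpha,\sigma,H$ and on auxiliary numbers held fixed in a proof. A claim holds *with high probability on $E$* if the probability that $E$ occurs and the claim fails tends to zero. All statistics are defined through the potential observations, whether or not these are observed.

### A.1 Auxiliary facts

Put

$$
\xi_{ij}=Z_{ij}-\theta_i,\qquad u_{ij}=\sigma\sqrt{2x_{ij}/s_j},\qquad \zeta_i=\sqrt N(Y_i-\theta_i)/\sigma .
$$

By Condition 1, $\xi_{ij}$ is sub-Gaussian with variance proxy $\sigma^2/s_j$ given $\mathcal F_{i+d_j-1}$. Likewise, $\zeta_i$ has variance proxy one given $\mathcal F_N$.

Say that check $j$ of candidate $i$ *undercovers* if $U_{ij}<\theta_i$. Given $\mathcal F_{i+d_j-1}$, this has probability at most $e^{-x_{ij}}$. Given $\mathcal F_{i-1}$, the probability that some check of $i$ undercovers is therefore at most

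$$
\alpha w_{r_i}/4\ \ \text{with a ticket},\qquad \epsilon_t:=\sum_jw_jw_{\lceil t/d_j\rceil}\ \ \text{without a ticket, if } i\ge t.\tag{A.1}
$$

Dominated convergence gives $\epsilon_t\to0$.

For $a\ge2$, let $j(a)$ be the last check performed by age $a$, that is, the largest $j$ with $s_{j+1}\le a$. The recursion gives $s_{j+1}\le2s_j$, $s_{j+1}/s_j\to1$, and $\log s_j\ge(j-1)/\{2\log(j+2)\}$. Hence $s_{j(a)}\ge a/4$ and, as $a\to\infty$,

$$
s_{j(a)}\sim a,\qquad \log(1/w_{j(a)})\le(1+o(1))L_a.\tag{A.2}
$$

**Lemma 1.** *Under Condition 1, almost surely, the following hold at all sufficiently late reviews with $p\ge1$, where $e_n=C\sqrt{\log((n+2)p)/N}$.*

*(a) If $m$ members of $P'$ have means at least $x$, then $B_{2N}\ge x-e_n$.*

*(b) Every $i\in P\cap\hat{\mathcal S}_{2N}$ satisfies $\theta_i\ge B_{2N}-e_n$.*

*Proof.* The event $\max_{i\in P}|\zeta_i|>\sqrt{2\log((n+2)^2p)}$ has probability at most $2/(n+2)^2$. Almost surely, it occurs finitely often. Also $\log(1/\delta_n)\le C\log(n+2)$. Part (a) now follows from $h=1$ in (3.2), and part (b) from the removal rule in Step 3. ∎

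Let $\kappa=2$ if $\beta=2$, and $\kappa=1$ otherwise.

**Lemma 2.** *Under Conditions 1 and 3, the following hold.*

*(a) For all $y>0$, $H(y)\le Cy^\beta$ and $H(2y)\le CH(y)$. If $\beta\ge2$, also $H(y)\le Cy^2$.*

*(b) For fixed $u>0$,*
$$\sum_{a\le T}H\big(\sigma\sqrt{2u\kappa L_T/a}\big)\sim u^{\min(1,\beta/2)}\Psi(T).$$

*(c) For fixed $D>0$, $\mathbb P(g_i\le D\xi_{ij})\le Cs_j^{-\beta/2}$.*

*Proof.* Part (a) follows from the behavior of $H$ at zero, its monotonicity, and $H\le1$.

The sum in (b) equals $\mathbb E\min\{T,\lfloor2u\kappa\sigma^2L_T/g_1^2\rfloor\}$. If $\beta>2$, then $\mathbb E g_1^{-2}<\infty$ and dominated convergence applies. If $\beta\le2$, the terms with $a\le L_T^2$ contribute $o(\Psi(T))$. For the other terms, $H(y)\sim cy^\beta$ applies uniformly, and summation gives the claim.

For (c), conditioning on $\mathcal F_{i-1}$ bounds the probability by $\mathbb E\exp\{-s_jg_i^2/(2D^2\sigma^2)\}$. This equals $\mathbb EH(D\sigma\sqrt{2V/s_j})$ for a standard exponential variable $V$. Now use (a). ∎

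### A.2 Proof of Theorem 1

Part 1 of Property 1 holds by construction. Let $G$ be the intersection of the following four events.

- $G_1$: at every review and for every $h\in\{1,2,4,\dots\}$ with $h\le p$, fewer than $h$ members of $P$ have $\zeta_i>\sqrt{2v_h}$.
- $G_2$: at every review, all $i\in P$ have $\zeta_i\ge-\sqrt{2\log(p/\delta_n)}$.
- $G_3$: for every $r$, the first record to receive ticket $r$, if there is one, has no undercovering check.
- $G_4$: for every $j$, no ticketless candidate $i$ with $i\in\mathcal S_{i+d_j}$ undercovers at check $j$.

**Each event fails with probability at most $\alpha/4$.** For $G_1$, fix $n$ and $h$ and condition on $\mathcal F_N$. If $\iota=0$, Markov's inequality for the number of exceedances gives the bound $(p/h)e^{-v_h}\le\delta_n$. If $\iota=1$, Condition 2 shows that a given set of $h$ variables $\zeta_i$ has sum above $h\sqrt{2v_h}$ with probability at most $e^{-hv_h}$. A union bound then gives $\binom ph e^{-hv_h}\le\delta_n$. There are at most $n+1$ values of $h$, and $\sum_n(n+1)\delta_n=\alpha/4$.

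For $G_2$, a union bound gives $\sum_n\delta_n\le\alpha/4$.

For $G_3$, the event that $i$ is the first record to receive ticket $r$ belongs to $\mathcal F_{i-1}$. These events are disjoint over $i$. By (A.1), ticket $r$ contributes at most $\alpha w_r/4$.

For $G_4$, fix $j$ and $b$, and consider the candidates with $\lceil i/d_j\rceil=b$. Each has $i\le bd_j<i+d_j$, so $i\in\mathcal S_{i+d_j}$ implies $i\in\mathcal S_{bd_j}$. At most $m$ of them can satisfy this. Since $\{i\in\mathcal S_{i+d_j}\}\in\mathcal F_{i+d_j-1}$, their expected number of undercoverages at check $j$ is at most $m\cdot\alpha w_jw_b/(4m)$. Sum over $j$ and $b$.

**Part 2 holds on $G$.** Suppose that $\tilde B_n>\theta_N^{(m)}$, with the maximum in (3.2) attained at $h$. At most $m-1$ members of $P$ have means above $\theta_N^{(m)}$. Hence at least $h$ of the $h+m-1$ leading members of $P'$ have $\zeta_i>\sqrt{2v_h}$, contrary to $G_1$. Since $\theta_T^{(m)}$ is nondecreasing, we obtain

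$$
B_T\le\theta_T^{(m)}\quad\text{for all }T.\tag{A.3}
$$

By $G_2$, a review in period $T$ removes only candidates with $\theta_i<B_T$. By (A.3), these are outside $\mathcal S_T$.

Let $i$ be the first record to receive ticket $r$. By $G_3$ and (A.3), $U_{ij}\ge\theta_i\ge\theta_i^{(m)}\ge B_{i-1}$ for all $j$. It therefore never returns the ticket, and no later record receives that ticket. Consequently, on $G$,

$$
\text{no record with a ticket undercovers or is removed at a check.}\tag{A.4}
$$

Every member of $\mathcal S_T$ is a record, so (A.4) protects those with tickets.

Finally, suppose that a ticketless $i\in\mathcal S_T$ undergoes check $j$ in period $T$. Then $T\ge i+d_j$, so $i\in\mathcal S_{i+d_j}$. By $G_4$ and (A.3), $U_{ij}\ge\theta_i\ge B_{T-1}$, and $i$ stays. This proves part 2.

**Part 3 holds almost surely on $G$.** Put $B_\infty=\lim_TB_T$ and $\theta_\infty=\lim_T\theta_T^{(m)}$. We show that $B_\infty\ge\theta_\infty$. Note that $e_n\to0$, since $p\le N$.

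If there are finitely many records, then $\mathcal S_T$ is eventually constant and its members are never removed. Lemma 1(a) gives the claim.

Otherwise, consider the first $m$ records arriving after time $t$. Their means are at least $\theta_t^{(m)}$. By (A.1), the probability that a ticketless one among them ever undercovers is at most $m\epsilon_t\to0$. Almost surely, there are thus arbitrarily large $t$ for which this does not happen. For such $t$, (A.4) and $G_2$ show that one of these records can be removed only when the threshold exceeds its mean. If none is removed, Lemma 1(a) applies. In both cases $B_\infty\ge\theta_t^{(m)}$, and we let $t\to\infty$.

Lemma 1(b) now shows that every $i$ with $\theta_i<\theta_\infty$ is eventually removed. Deleting a null set from $G$ completes the proof. ∎

### A.3 Proof of Theorem 2 for $\beta\ge2$

Write $b_T=\theta^*-B_T$ and $\gamma_t=\theta^*-\theta_t^{(m)}$. A candidate that passes check $j$ against a threshold $B$ satisfies

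$$
g_i\le(\theta^*-B)+u_{ij}+\xi_{ij}.\tag{A.5}
$$

For $\eta\in(0,1]$ and $D=2(1+\eta)/\eta$, we repeatedly use the implication

$$
g\le y+u+\xi\quad\Longrightarrow\quad g\le Dy\ \text{ or }\ g\le D\xi\ \text{ or }\ g\le(1+\eta)u.\tag{A.6}
$$

In Steps 1–3, "eventually" means at all sufficiently large times, almost surely on $G$.

**Step 1: A rough threshold.** Let $A_n$ be the event that no record arrives in $(2^n,2^{n+1}]$. For i.i.d. continuous variables, the rank of the $i$-th among the first $i$ is uniform, and these ranks are independent (Rényi, 1962). Thus the events $A_n$ are independent, and $\mathbb P(A_n)\to2^{-m}$. By Borel–Cantelli, eventually $A_{n'}$ occurs for some $n'\in[n-C\log n,n]$.

On $G\cap A_n$, all members of $\mathcal S_N$ remain listed through period $2N$. At late reviews, Lemma 1(a) then gives $b_{2N}\le\gamma_N+C\sqrt{\log N/N}$. A binomial tail bound and Borel–Cantelli also give $\gamma_t\le C(\log t/t)^{1/\beta}$ eventually. Since $b_T$ is nonincreasing and $\beta\ge2$, eventually

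$$
b_T\le(\log T)^CT^{-1/\beta}.
$$

**Step 2: Tickets do not run out.** Suppose that candidate $i$, with $2\le i<T$, received a ticket and has not returned it by the end of period $T$. No review can remove it at an age of $i$ or less. It therefore passed check $j(a)$, where $a=\min(T-i+1,i)$, and so

$$
g_i\le b_{i-1}+u_{i,j(a)}+\xi_{i,j(a)}.\tag{A.7}
$$

Here $x_{i,j(a)}\le C\log i$. By Borel–Cantelli, for all large $i$ we also have $\xi_{ij}\le\sigma\sqrt{6\log i/s_j}$ for every $j\le i$. Apart from finitely many $i$, (A.7) thus implies

$$
g_i\le(\log T)^C\big(i^{-1/\beta}+a^{-1/2}\big).
$$

For fixed $T$, these events are independent over $i$. By Lemma 2(a), their probabilities are at most $(\log T)^C\{1/i+1/(T-i+1)\}$. Chernoff's bound and Borel–Cantelli show that eventually at most $(\log T)^C$ tickets are unavailable.

The cap $\rho_T$ grows faster than every power of $\log T$. Hence eventually every new candidate receives a ticket, and

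$$
r_T\le(\log T)^C,\qquad|\hat{\mathcal S}_T|\le(\log T)^C.\tag{A.8}
$$

**Step 3: An accurate threshold.** Each fixed candidate eventually leaves the top-$m$. Eventually, therefore, all members of $\mathcal S_N$ are records with tickets. By (A.4) and $G_2$, one of them can be removed only when the threshold exceeds its mean. If this happens before period $2N$, then $b_{2N}\le\gamma_N$. Otherwise Lemma 1(a) applies, with $e_n\le C\sqrt{L_N/N}$ by (A.8). Thus eventually

$$
b_T\le\gamma_{\lfloor T/4\rfloor}+C\sqrt{L_T/T}.\tag{A.9}
$$

Let $G(t_0)$ be the part of $G$ on which, from time $t_0$ onward, all arrivals receive tickets and Lemma 1, (A.8) and (A.9) hold. Then $\mathbb P(G\setminus G(t_0))\to0$ as $t_0\to\infty$. It suffices to work on $G(t_0)$ for a fixed $t_0>4m$. Write $L=L_T$ and fix $\eta\in(0,1)$.

**Step 4: Most tickets are small.** For $T/8<i\le T$, let $W_i$ count the indices $i'$ with $t_0<i'\le i-2$ such that

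$$
g_{i'}\le\gamma_{\lfloor(i'-1)/4\rfloor}+C\sqrt{L/a}+\xi_{i',j(a)},\qquad a=\min(i-i',i').
$$

On $G(t_0)$, (A.2) and (A.8) give $x_{i',j(a)}\le CL$. Hence (A.7) and (A.9) imply $r_i\le t_0+2+W_i$. The count $W_i$ depends only on the history before period $i$, so it is independent of $g_i$.

The variable $H(\gamma_t)$ is the $m$-th smallest of $t$ uniform variables and has mean $m/(t+1)$. Using (A.6) and Lemma 2(a),(c), the event counted for $i'$ has probability at most $C/i'+CL/a$. Thus $\mathbb EW_i\le CL\log T$, and

$$
\max_{T/8<i\le T}\mathbb P\big(W_i>(\log T)^{1+\eta}\big)\to0.\tag{A.10}
$$

**Step 5: Counting the list.** Set $y_0=\gamma_{\lfloor T/40\rfloor}+C\sqrt{L/T}$, and let $T$ be large. By Lemma 1(b) at the latest review and by (A.9), every listed $i\le T/8$ has $g_i\le y_0$. For $i>T/8$, (A.9) gives $b_{i-1}\le y_0$.

Apply (A.5) and (A.6) at the latest check. Every listed $i<T$, with age $a=T-i+1$ and $j=j(a)$, belongs to one of three groups.

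*(i) Candidates with $g_i\le Dy_0$.* Since $\gamma_{\lfloor T/40\rfloor}=O_p(T^{-1/\beta})$, their number is $O_p(1+T^{1-\beta/2}L^{\beta/2})=o_p(\Psi(T))$.

*(ii) Candidates with $g_i\le D\xi_{ij}$.* By Lemma 2(c), their expected number is at most $C\sum_{a\le T}a^{-\beta/2}=o(\Psi(T))$.

*(iii) Candidates with $i>T/8$ and $g_i\le(1+\eta)u_{ij}$.* All of them satisfy $g_i\le C\sqrt{L/a}$. By (A.10), independence of $W_i$ and $g_i$, and Lemma 2(b), those with $W_i>(\log T)^{1+\eta}$ number $o_p(\Psi(T))$. The others have $x_{ij}\le(1+2\eta)L+\log(1/w_j)$.

If $\beta=2$, (A.2) makes the last bound at most $(1+3\eta)\kappa L$ at every age. If $\beta>2$, the same is true for $a\le L^2$, and older members of group (iii) have expected number at most

$$
C\sum_{a>L^2}(L/a)^{\beta/2}\le CL^{2-\beta/2}=o(L).
$$

Also $s_j\ge a/(1+\eta)$, except at boundedly many ages. Up to $o_p(\Psi(T))$ candidates, group (iii) is therefore contained in

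$$
\Big\{i\le T:\ g_i\le\sigma\sqrt{2u\kappa L/(T-i+1)}\Big\},\qquad u=(1+\eta)^3(1+3\eta).
$$

The size of this set is a sum of independent indicators. Its mean is asymptotic to $u\Psi(T)$ by Lemma 2(b), and $\Psi(T)\to\infty$. Chebyshev's inequality, followed by $\eta\downarrow0$, completes the proof. ∎

### A.4 Proof of Theorem 2 for $\beta<2$

We show that an accurate threshold gives a short list and that a short list gives a more accurate threshold. We then alternate the two implications.

**Step 1: From the threshold to the list.** Let $z_T\ge1$ be deterministic and fix $\varepsilon>0$. We claim that, with high probability on $\{b_{\lfloor T/2\rfloor}\le z_T/\sqrt T\}$,

$$
|\hat{\mathcal S}_T|\le(1+\varepsilon)\Psi(T)+Cz_T^\beta T^{1-\beta/2}.\tag{A.11}
$$

At most $\rho_T=o(\Psi(T))$ listed candidates hold tickets, and at most $\log^2T=o(\Psi(T))$ have age at most $\log^2T$. Consider any other listed candidate $i$, of age $a$, and put $j=j(a)$. It passed check $j$ in period $T-a+s_{j+1}>T/2$. By (A.5),

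$$
g_i\le z_T/\sqrt T+u_{ij}+\xi_{ij}.
$$

Apply (A.6) with a fixed small $\eta$. The number of $i\le T$ with $g_i\le Dz_T/\sqrt T$ is binomial, and is at most $Cz_T^\beta T^{1-\beta/2}$ with high probability. The number with $g_i\le D\xi_{ij}$ has expectation $O(T^{1-\beta/2})=o(\Psi(T))$.

For the third alternative, note that $\lceil i/d_j\rceil\le5(T/a)\log(j+2)$ and $\log(1/w_r)\le2\log r+C$. Together with (A.2), these give

$$
x_{ij}\le(1+\eta)L_T+2\log(T/a)
$$

for large $T$. Since $(x+y)^{\beta/2}\le x^{\beta/2}+y^{\beta/2}$, the expected number of these $i$ with $g_i\le(1+\eta)u_{ij}$ is at most

$$
(1+o(1))\,c\,(1+\eta)^\beta\sum_{a\le T}\bigg[\Big(\frac{2\sigma^2(1+\eta)L_T}{a}\Big)^{\beta/2}+\Big(\frac{4\sigma^2\log(T/a)}{a}\Big)^{\beta/2}\bigg].
$$

The second terms sum to $O(T^{1-\beta/2})$, so the whole expression is $((1+\eta)^{3\beta/2}+o(1))\Psi(T)$. The ticketless formula for $u_{ij}$ is deterministic, so the count is bounded by a sum of independent indicators with this mean. Chebyshev's inequality proves (A.11).

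**Step 2: From the list to the threshold.** Let $y_N\to\infty$ be deterministic, with $N$ running over powers of two. We claim that, with high probability on $G\cap\{|\hat{\mathcal S}_N|\le y_NN^{1-\beta/2}\}$,

$$
b_{2N}\le C\sqrt{\{\log y_N+(1-\iota)L_N\}/N}.\tag{A.12}
$$

There is nothing to prove unless $b_{2N}>\sigma/\sqrt N$, so restrict attention to that event. Call $i\in(N/2,N]$ *good* if $g_i\le\sigma/\sqrt N$. The number of good candidates is binomial with mean of order $N^{1-\beta/2}$. On the present event, their means exceed every threshold up to time $2N$. By $G_2$, no review removes them by then. We discard three negligible groups.

First, let $R$ count the good candidates that receive a ticket and have $B_{i-1}<\theta_i$. On the present event, this includes all good ticket holders. Those that never undercover never return their tickets, so there are at most $\rho_N$ of them. Being counted in $R$ is $\mathcal F_{i-1}$-measurable, so (A.1) gives $\mathbb ER\le\rho_N+\mathbb ER/4$. Thus $\mathbb ER=o(N^{1-\beta/2})$.

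Second, the good ticketless candidates that ever undercover have expected number at most $C\epsilon_{N/2}N^{1-\beta/2}$.

Third, the good candidates with $\zeta_i<-\sqrt{\log y_N}$ have expected number at most $Cy_N^{-1/2}N^{1-\beta/2}$.

The remaining good candidates belong to $P'$. For some $c_0>0$, with high probability on the event under consideration, at least $c_0N^{1-\beta/2}$ members of $P'$ therefore satisfy

$$
Y_i\ge\theta^*-\sigma\big(1+\sqrt{\log y_N}\big)/\sqrt N.
$$

Take the largest power of two $h$ with $h+m-1\le c_0N^{1-\beta/2}$. Then $v_h\le\log(Cy_N)+CL_N/h^\iota$, and $L_N/h\to0$. Substitution in (3.2) proves (A.12).

**Step 3: Iteration.** All statements in this step hold with high probability on $G$. Because $b_T$ is nonincreasing, a bound (A.12) at powers of two yields a bound of the same order for $b_{\lfloor T/2\rfloor}$.

The trivial bound $|\hat{\mathcal S}_N|\le N$ permits $y_N=N$. Then (A.12) permits $z_T^2=C\log T$ in (A.11), which in turn permits $y_N=\log^2N$.

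A second application of (A.12) permits $z_T^2=CL_T$. Now (A.11) gives $|\hat{\mathcal S}_T|\le C\Psi(T)$, which proves part (b). It also permits $y_N=L_N^2$.

If $\iota=1$, a third application permits $z_T^2=C\log(2L_T)=o(L_T)$. The last term of (A.11) is then $o(\Psi(T))$, which proves part (a). ∎

### A.5 Proof of Theorem 3

We may assume that removed candidates never return. Indeed, replacing $\hat{\mathcal S}_T$ by $\{i\le T:i\in\hat{\mathcal S}_t\text{ for all }t\in[i,T]\}$ shrinks the list and leaves $\mathcal C$ unchanged.

Let $\Lambda_i\le\infty$ be the first age at which $i$ is absent from the list. Let $\mathcal C_t$ be the event that $\mathcal S_T\subset\hat{\mathcal S}_T$ for all $T\le t$. Fix $\varepsilon\in(0,1/5)$, an integer $K\ge1/\varepsilon$, and $\eta\in(0,1)$. Define

$$
\ell_i=\min\big\{(K-1)i,\ 2(1-\varepsilon)\kappa\sigma^2L_i/g_i^2\big\}.
$$

By Lemma 2(b), $\mathbb E\ell_i\le C_K\Psi(i)$ for large $i$, where $C_K$ does not depend on $\eta$. We show that, on $\mathcal C$, most candidates must stay beyond age $\ell_i$.

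**Step 1: A summability constraint.** Choose $\pi_i$ with $H(\pi_i)=\eta/(Ki)$. Let $O_i$ be the event that $g_{i'}>\pi_i$ for every $i'\le Ki$ other than $i$. Then $\mathbb P(O_i^c)\le\eta$. For a set $I$ of ages, put

$$
q_i(I)=\mathbb P\big(O_i\cap\mathcal C_{i-1}\cap\{\Lambda_i\in I,\ \Lambda_i\le(K-1)i\}\bigm|g_i\le\pi_i\big),\qquad q_i=q_i(\mathbb N).
$$

Suppose that $g_i\le\pi_i$ and that the event defining $q_i$ occurs. Then $i$ is the best of the first $Ki$ candidates, and the first time $\tau$ with $\mathcal S_\tau\not\subset\hat{\mathcal S}_\tau$ lies in $[i,Ki]$. In particular, $i$ is the best of the first $\tau$ candidates. This can hold for only one $i$, so the events are disjoint and

$$
\sum_i\frac{\eta}{Ki}\,q_i\le1.
$$

Call $i$ *exceptional* if $q_i>1/\log i$. Kronecker's lemma gives

$$
\sum_{i\le M,\ i\text{ exceptional}}\frac1i\ \le\ \sum_{i\le M}\frac{q_i\log i}{i}=o(\log M).\tag{A.13}
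$$

**Step 2: A change of measure.** Write $\mathbb P_g$ for the law given $g_i=g$. Fix $g>\pi_i$, and let $\ell$ be the corresponding value of $\ell_i$. Consider

$$
E=O_i\cap\mathcal C_{i-1}\cap\{\Lambda_i\in I,\ \Lambda_i\le\ell\}.
$$

With $\ell$ held fixed, $E$ involves candidate $i$ only through its first $\lfloor\ell\rfloor$ observations. By averaging, there is $g'\in[0,\pi_i]$ with $\mathbb P_{g'}(E)\le q_i(I)$.

Under $\mathbb P_g$, the log-likelihood ratio of these observations against $\mathbb P_{g'}$ has law $N(d^2/2,d^2)$, where

$$
d^2\le g^2\ell/\sigma^2\le2(1-\varepsilon)\kappa L_i.
$$

Split $E$ according to whether the log-likelihood ratio exceeds $(1-3\varepsilon/4)\kappa L_i$. Chebyshev's inequality gives

$$
q_i(I)\le e^{-(1-\varepsilon/2)\kappa L_i}\quad\Longrightarrow\quad\mathbb P_g(E)\le e^{-\varepsilon\kappa L_i/4}+C/L_i=o(1),\tag{A.14}
$$

uniformly in $g$ and $I$.

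**Step 3: Early removals are rare.** Put $D_i=\ell_i\,\mathbb I\{\mathcal C,\ \Lambda_i\le\ell_i\}$. We claim that, along nonexceptional $i$,

$$
\mathbb ED_i\le(2C_K\eta+o(1))\Psi(i).\tag{A.15}
$$

Gaps $g_i\le\pi_i$ contribute at most $KiH(\pi_i)\le1$. The event $O_i^c$ is independent of $g_i$ and contributes at most $\eta\,\mathbb E\ell_i$. If $\beta\ne2$, then $q_i\le e^{-L_i}$ for large nonexceptional $i$. So (A.14) with $I=\mathbb N$ proves (A.15).

Now let $\beta=2$. For $l\in\mathbb Z$, associate the gaps $g\in(2^{-l-1},2^{-l}]$ with the ages

$$
I_l=\big(\eta^2\sigma^24^l,\ 16\sigma^2L_i4^l\big].
$$

For these gaps, $\ell$ is at most the right endpoint of $I_l$. Each age belongs to at most $C\log(2L_i)$ of the intervals, so

$$
\sum_lq_i(I_l)\le C\log(2L_i)/\log i.
$$

Hence at most $C(\log i)^{1-\varepsilon}\log(2L_i)=o(\log i)$ values of $l$ violate $q_i(I_l)\le(\log i)^{-(2-\varepsilon)}$. Each class of gaps contributes at most $16\sigma^2L_i4^lH(2^{-l})\le CL_i$ to $\mathbb E\ell_i$. The violating classes together contribute $o(\Psi(i))$.

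For every other class, (A.14) handles removal at an age in $I_l$. It remains to consider ages at most $\eta^2\sigma^24^l$. On that many observations, the total variation distance between $\mathbb P_g$ and any $\mathbb P_{g'}$ with $g'\le\pi_i<g$ is at most $\eta$. Repeating the averaging argument of Step 2 bounds the corresponding probability by $q_i+\eta=\eta+o(1)$. This proves (A.15).

**Step 4: From lifetimes to the list.** Define

$$
J_T=\#\{i\le T:T-i+1\le\ell_i\},\qquad V_T=\#\{i\le T:T-i+1\le\ell_i,\ \Lambda_i\le\ell_i\}.
$$

Then $|\hat{\mathcal S}_T|\ge J_T-V_T$.

The count $J_T$ is a sum of independent indicators. For $i\ge(T+1)/K$, the truncation at $(K-1)i$ does not affect the indicator, and $L_i\sim L_T$ uniformly. The terms in Lemma 2(b) decrease with $a$, so

$$
\mathbb EJ_T\ge(1-o(1))(1-2\varepsilon)(1-1/K)\Psi(T).
$$

Chebyshev's inequality gives $\mathbb P(J_T\le(1-4\varepsilon)\Psi(T))\to0$.

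Candidate $i$ is counted in $V_T$ for at most $\ell_i$ values of $T$, all of which are at least $i$. Since $\Psi$ is nondecreasing, (A.13) and (A.15) yield

$$
\sum_{T=2}^M\frac{\mathbb E[V_T\mathbb I_{\mathcal C}]}{T\Psi(T)}\le O(1)+\sum_{i=2}^M\frac{\mathbb ED_i}{i\Psi(i)}\le(2C_K\eta+o(1))\log M.
$$

By Markov's inequality,

$$
\limsup_{M\to\infty}\frac1{\log M}\sum_{T\le M}\frac1T\,\mathbb P\big(\mathcal C\cap\{|\hat{\mathcal S}_T|\le(1-5\varepsilon)\Psi(T)\}\big)\le\frac{2C_K\eta}{\varepsilon}.
$$

Letting $\eta\downarrow0$ and renaming $\varepsilon$ proves the first assertion. Under the assumption of the second assertion, the probabilities in the sum converge to $\mathbb P(\mathcal C)$, which must therefore be zero. ∎
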